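# A sharp threshold for the Art–Gnanadesikan–Kettenring metric for clustering: High-dimensional homoscedastic case

Claude

*Autonomous unpublished manuscript*

**Keywords:** Clustering; *K*-means algorithm; Mixture model; Elongation; Mahalanobis distance; Phase transition

## Abstract

The *K*-means algorithm needs a metric in which the clusters are round. Art, Gnanadesikan and Kettenring (AGK) proposed to find one by repeatedly estimating a covariance matrix from the closest pairs of observations. We determine when this works for normal mixtures with at most $K$ components and a common covariance matrix. Let $K$ be fixed and the dimension $d\to\infty$. Suppose that the sample size $n$ and the number of retained pairs grow exponentially in $d$, and that the retained proportion is $p=e^{-(\alpha+o(1))d}\le 1/3$.

There is a critical exponent $\alpha_K$. If $\alpha<\alpha_K$, the algorithm started from the Euclidean metric leaves some arbitrarily well separated clusters arbitrarily elongated. If $\alpha>\alpha_K$ and $n$ exceeds $\min(1/p,2^{d/2})$ by an exponential factor, it reduces the elongation to a constant, from every start and for every mixture. The constant tends to 1 as the separation grows. We show that $\alpha_2\approx0.129$ and $e^{\alpha_K}\sim K/\sqrt{e\log K}$. For $K\ge6$ the critical sample size in this regime is $e^{\alpha_Kd/2}$.

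For infinite samples, we also show that three clusters in the plane can defeat any choice of $p$, and that a version with Gaussian weights has a sharp threshold in every dimension $d\ge2$.

## 1. Introduction

The *K*-means algorithm assigns each observation to its nearest center, so its performance depends on the metric. Qiu (2010) studied this dependence for two bivariate normal clusters with a common covariance matrix. As the clusters become elongated, the *K*-means boundary and the Bayes boundary turn in opposite directions. The Mahalanobis metric of the within-cluster covariance matrix would remove the effect, but estimating that matrix appears to require the clusters.

The classical way around this circularity, which Qiu cites as a remedy, is due to Art et al. (1982). Their algorithm selects the $m$ closest pairs of observations, computes the second moment matrix of the selected differences, adopts it as the new metric, and repeats. It was developed further by Gnanadesikan et al. (1993) and is the basis of the SAS procedure ACECLUS. Its rationale is that close pairs should come from the same cluster. However, closeness is measured in the current metric, which may be arbitrarily wrong. We know of no earlier theorem that says when the iteration corrects this error for a normal mixture.

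Guarantees exist for quite different procedures. Brubaker and Vempala (2008) used reweighted principal components, and Davis et al. (2025) gave an efficient spectral method for two equally likely clusters. Buhai and Steurer (2023) and Anderson et al. (2024) used sum-of-squares programs for general $K$. Under conditions on the separation and the mixing proportions, these methods need a sample of size polynomial in $d$ for fixed $K$. They do not tell us how the AGK algorithm behaves.

This paper answers that question in high dimension, with exact exponents (Theorem 2). At least a proportion $1/K$ of all pairs lie within clusters, so one might expect any somewhat smaller $p$ to be safe. The true threshold is $e^{-\alpha_Kd}$, where $e^{-\alpha_K}\sim\sqrt{e\log K}/K$. Above it the iteration can be trapped. Below it, and with the sample size stated in the abstract, *every* fixed point of the sample iteration has bounded elongation. This holds with no condition on the mixing proportions, the means or the covariance matrix.

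The proof shows that selecting close pairs acts like a Gaussian weight. Because the differences come from two copies of one distribution, the contraction produced by this weight is a quotient $\int (f')^2/\int f^2$. The threshold is determined by the smallest value of this quotient over sums of $K$ normal curves.

Section 2 introduces the model and solves this extremal problem. Section 3 describes the algorithms. Section 4 examines their behavior for infinite samples. Section 5 proves the main theorem for finite samples, and Section 6 gives a discussion.

## 2. Homoscedastic normal mixture model

Let $X=\mu_J+Z$ in $\mathbb R^d$. Here $J$ takes at most $K\ge2$ values with probabilities $\pi_i$, and $Z\sim N(0,\Sigma)$ is independent of $J$, with $\Sigma$ positive definite. The *separation* is
$$\Delta=\min_{i\ne j}\{(\mu_i-\mu_j)'\Sigma^{-1}(\mu_i-\mu_j)\}^{1/2}.$$
A positive definite matrix $W$ defines the squared length $x'W^{-1}x$. The *elongation* of the clusters in this metric is
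$$\varsigma(W)=\{\lambda_{\max}(W^{-1}\Sigma)/\lambda_{\min}(W^{-1}\Sigma)\}^{1/2}.$$
Thus $\varsigma(I)$ is the measure of Qiu (2010), and $\varsigma(W)=1$ means that $W\propto\Sigma$. An observation from cluster $i$ falls on the wrong side of the $W$-bisector of $\mu_i$ and $\mu_j$ with probability at most $\Phi(-\Delta/(2\varsigma(W)))$.

The difference of two independent observations is
$$D=\delta+G,\qquad \delta=\mu_J-\mu_{\tilde J},\qquad G\sim N(0,S),\qquad S=2\Sigma,$$
and $P(\delta=0)\ge\sum\pi_i^2\ge1/K$. We write $\|\cdot\|$ for the operator norm of a matrix and the $L^2$ norm of a function, and $\preceq$ for the positive semidefinite order.

Define
$$\beta_K=\inf\Big\{\frac{\|f'\|^2}{\|f\|^2}:\ f(x)=\sum_{i=1}^Ka_ie^{-(x-u_i)^2}\not\equiv0,\ a_i\ge0,\ u_i\in\mathbb R\Big\},\tag{2.1}$$
$$\Lambda(\gamma)=\tfrac12(\gamma-1-\log\gamma),\qquad \alpha_K=\Lambda(\beta_K).\tag{2.2}$$
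The function $\Lambda$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$.

If $f(x)=\sum a_ie^{-|x-u_i|^2}$ on $\mathbb R^d$, then $\int f(x)f(x+y)\,dx$ is proportional to $\sum a_ia_je^{-|y+u_i-u_j|^2/2}$. Differentiating twice at $y=0$ along a unit vector $v$ gives
$$\frac{\|\partial_vf\|^2}{\|f\|^2}=1-v'Bv,\qquad B=\sum_{i,j}\omega_{ij}(u_i-u_j)(u_i-u_j)',\tag{2.3}$$
where the $\omega_{ij}\propto a_ia_je^{-|u_i-u_j|^2/2}$ sum to one. Quotients of this form were used for projection pursuit by Hui and Lindsay (2010).

**Proposition 1.** *The sequence $\beta_K$ is nonincreasing, and $\beta_K\ge1/(2\pi K^2)$. Moreover $\beta_2=0.4430\ldots$, $\beta_6<0.1$, and*
$$\beta_K\sim(\log K)/K^2\qquad(K\to\infty).$$
*Hence $\alpha_2\approx0.129$, $\alpha_K>\log2$ for $K\ge6$, and $e^{\alpha_K}\sim K/\sqrt{e\log K}$.*

**Proof.** Monotonicity is clear. If $\int f=1$, the diagonal terms give $\|f\|^2\ge1/(K\sqrt{2\pi})$. Also $\|f\|^4\le\sup f^2\le\|f\|\|f'\|$. These two inequalities give the lower bound.

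For $K=2$, (2.3) shows that equal weights are optimal, so $\beta_2=1-\max_{x>0}x/(1+e^{x/2})$. For $K=6$, the points $u_i=i\sqrt2$ with weights $(4,7,9,9,7,4)$ give $B>0.904$. Note that $\Lambda(0.1)>0.70>\log 2$.

For the asymptotic formula, write $f$ as the convolution of a $K$-point measure $g$ with the $N(0,1/2)$ density, so that $\hat f(t)=\hat g(t)e^{-t^2/4}$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Put $\Omega^2=(4+\varepsilon)\log K$ and $h=2\pi/\Omega$. Give $g$ mass $\sin(\pi i/(K+1))$ at $ih$, for $1\le i\le K$. Then $|\hat g|^2$ has period $\Omega$. Let $t$ be random on $[-\Omega/2,\Omega/2]$ with density proportional to $|\hat g|^2$. Then
$$\frac{\|f'\|^2}{\|f\|^2}=\frac{E\sum_{k\in\mathbb Z}(t+k\Omega)^2e^{-(t+k\Omega)^2/2}}{E\sum_{k\in\mathbb Z}e^{-(t+k\Omega)^2/2}}.$$
Let $w(t)=(2-2\cos ht)/h^2$. Parseval's identity gives
$$Ew(t)=\{2-2\cos(\pi/(K+1))\}/h^2\le\Omega^2/(4K^2).$$
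On the interval, $w(t)\ge4t^2/\pi^2$, and $w(t)\ge t^2e^{-t^2/2}$ for small $h$. So the denominator is at least $1-o(1)$, and the term $k=0$ of the numerator is at most $w(t)$. The other terms sum to at most $e^{-\Omega^2/2+O(\Omega)}=o(K^{-2})$ if $|t|\le1$, and to $o(1)w(t)$ otherwise. Thus $\beta_K\le(1+o(1))\Omega^2/(4K^2)$.

*Lower bound.* Put $\Omega^2=(4-\varepsilon)\log K$ and fix $a>\pi$. We may assume that $\|f\|=1$ and $\|f'\|^2\le(\log K)/K^2$.

We use a band-limited function of the kind studied by Logan (1983). The first Dirichlet eigenvalue of a unit interval is $\pi^2$. Hence there is a real even $q$, with $\hat q$ smooth and supported in $[-1/2,1/2]$, such that $\int x^2q^2<a^2\int q^2$. Let $\psi$ be the multiple of $(a^2-x^2)q^2$ with integral one, and let $\psi_\Omega(x)=\Omega\psi(\Omega x)$. Since $\hat\psi$ is smooth, equals 1 at zero and vanishes outside $[-1,1]$,
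$$|\hat\psi(t/\Omega)-e^{-t^2/4}|^2\le Ce^{\Omega^2/2}t^2e^{-t^2/2}.$$
Therefore $\|g*\psi_\Omega-f\|^2\le\kappa$, where $\kappa=CK^{-\varepsilon/2}\log K\to0$.

Let $U$ be the set of points within $a/\Omega$ of an atom of $g$. Its measure is at most $\ell=2aK/\Omega$. Outside $U$ we have $g*\psi_\Omega\le0$, so $\int_{U^c}f^2\le\kappa$. Take $\theta>0$ with $\theta^2=\sqrt\kappa/\ell$. The set $\{f>\theta\}$ has measure at most $\ell(1+\sqrt\kappa)$, and
$$\|(f-\theta)_+\|\ge\sqrt{1-\kappa}-\kappa^{1/4}.$$
Wirtinger's inequality on each interval of $\{f>\theta\}$ gives $\|f'\|\ge(1-o(1))\pi/\ell$. Letting $a\downarrow\pi$ and $\varepsilon\downarrow0$ completes the proof. □

For positive definite $M$, let $E_M$ denote expectation after the joint law of $(\delta,D)$ is reweighted by $\exp(-D'M^{-1}D/2)$ and normalized. Put $T(M)=E_MDD'$.

**Lemma 1.** *Choose coordinates in which $M=I$. Let $V=S(I+S)^{-1}$, and define $\omega_{ij}$ and $B$ by (2.3) with $a_i=\pi_i$ and $u_i=(I+S)^{-1/2}\mu_i$. The reweighted law of $D$ is*
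$$\sum_{i,j}\omega_{ij}\,N\big((I+S)^{-1}(\mu_i-\mu_j),\,V\big).$$
*The normalizing constant lies between $\det(I+S)^{-1/2}/K$ and $\det(I+S)^{-1/2}$. Also $\sum_i\omega_{ii}\ge1/K$, $\omega_{ij}\le K\pi_i\pi_je^{-|u_i-u_j|^2/2}$, and*
$$T(M)=V+(I+S)^{-1/2}B(I+S)^{-1/2},\tag{2.4}$$
$$0\preceq B\preceq(1-\beta_K)I,\qquad \operatorname{tr}B\le2K\exp\big(-\min_{i\ne j}|u_i-u_j|^2/4\big).\tag{2.5}$$

**Proof.** Completing the square gives the law and (2.4). The normalizing constant is $\det(I+S)^{-1/2}\sum\pi_i\pi_je^{-|u_i-u_j|^2/2}$, and the sum lies in $[1/K,1]$. This gives the bounds on $\omega_{ij}$. The trace bound follows from $xe^{-x/4}\le2$.

The restriction of $f=\sum\pi_ie^{-|x-u_i|^2}$ to any line parallel to $v$ has the form in (2.1). Integrating over these lines gives $\|\partial_vf\|^2\ge\beta_K\|f\|^2$. Now apply (2.3). □

## 3. The AGK algorithm and its smooth version

### 3.1. The AGK algorithm

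Let $x_1,\dots,x_n$ be a random sample from the mixture. Fix $m$ and put $p=m/\binom n2$. Given $W$, select $m$ pairs $a<b$ with the smallest values of $(x_a-x_b)'W^{-1}(x_a-x_b)$, breaking ties arbitrarily, and set
$$W^+=\frac1m\sum_{\text{selected}}(x_a-x_b)(x_a-x_b)'.\tag{3.1}$$
The algorithm iterates $W_{t+1}=W_t^+$ and stops at a *fixed point*, where $W^+=W$. Scalar multiples of $W$ give the same update and the same elongation. For an infinite sample the update is $W^+=E[DD'\mid D\in\mathcal E]$, where $\mathcal E=\{x'W^{-1}x\le r\}$ has probability $p$.

**Proposition 2.** *If $m\ge d^2$, then almost surely, from every positive definite start, the iterates of (3.1) are positive definite and reach a fixed point in finitely many steps.*

**Proof.** A graph with $d^2$ edges contains a forest with $d$ edges. Almost surely, the differences along every such forest are linearly independent. The rest is the concentration-step argument of Rousseeuw and Van Driessen (1999). For $t\ge1$ the selection rule gives $\operatorname{tr}(W_t^{-1}W_{t+1})\le d$. By the arithmetic–geometric mean inequality, $\det W_{t+1}<\det W_t$ unless $W_{t+1}=W_t$. There are only finitely many selections. □

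### 3.2. The smooth version

Caussinus and Ruiz (1990) used Gaussian weights on pairs to define a local covariance matrix. Iterating their construction gives a smooth version of the AGK algorithm. For an infinite sample and a tuning constant $\gamma\in(0,1)$, it is
$$M_{t+1}=T(M_t)/(1-\gamma).\tag{3.2}$$
A smaller $\gamma$ concentrates the weight on closer pairs.

## 4. Behavior for infinite samples

For $0<\gamma<\beta_K$ define
$$b=\min\Big\{1-\beta_K,\ 2Ke^{-(1-\gamma/\beta_K)\Delta^2/16}\Big\},\qquad \varsigma_*^2=\frac{1-\gamma}{1-\gamma-b}.\tag{4.1}$$
Thus $\varsigma_*^2\le(1-\gamma)/(\beta_K-\gamma)$ for every $\Delta$, and $\varsigma_*\to1$ as $\Delta\to\infty$. If $\gamma\le\beta_K/2$, a separation of order $\sqrt{\log(K/\varepsilon)}$ gives $\varsigma_*\le1+\varepsilon$.

**Theorem 1.** *Consider the iteration (3.2) in any dimension $d\ge2$.*

*(a) If $\gamma<\beta_K$, then $\limsup_t\varsigma(M_t)\le\varsigma_*$ for every mixture and every positive definite $M_0$.*

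*(b) If $\gamma>\beta_K$, then for every $L$ there is a mixture with $\Delta\ge L$ such that the iterates from $M_0=I$ satisfy $\varsigma(M_t)\ge L$ for all $t$.*

**Proof.** (a) Let $x_t$ and $y_t$ be the smallest and largest eigenvalues of $S^{-1}M_t$. If $B\preceq cI$ at step $t$, then (2.4) gives
$$x_{t+1}\ge\frac{x_t}{(1-\gamma)(1+x_t)},\qquad y_{t+1}\le\frac{y_t(1+cy_t)}{(1-\gamma)(1+y_t)}.$$
Both right-hand sides are increasing maps of $(0,\infty)$. For $0\le c<1-\gamma$, their globally attracting fixed points are $\gamma/(1-\gamma)$ and $\gamma/(1-\gamma-c)$.

By (2.5) we can always take $c=1-\beta_K$. Hence eventually $1+y_t\le2/(1-\gamma/\beta_K)$. From then on, for $i\ne j$,
$$|u_i-u_j|^2\ge\frac{\Delta^2}{2(1+y_t)}\ge\frac{(1-\gamma/\beta_K)\Delta^2}{4}.$$
So (2.5) allows $c=b$, which proves (a).

(b) Choose distinct points $u_i$ and weights $\pi_i$ whose quotient in (2.1) is less than $\gamma$. Write $x=(x_1,x_\perp)$, and take
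$$\mu_i=(u_i,0),\qquad S=\operatorname{diag}(s_0,\,sI_{d-1}),\qquad s=(1-\gamma)/\gamma.\tag{4.2}$$
The function
$$F(\theta)=E[\delta_1^2e^{-\theta\delta_1^2/2}]\big/E[e^{-\theta\delta_1^2/2}]$$
is decreasing, and (2.3) gives
$$F(1)>1-\gamma.\tag{4.3}$$
The iterates have the form $\operatorname{diag}(\ell_t,I)$. The weighted second moment of $D_1$ increases with $\ell_t$. At $\ell_t=1$ it exceeds $1-\gamma$ when $s_0$ is small, by (4.3). Therefore $\ell_t\ge1$ and $\varsigma(M_t)^2\ge s/s_0$ for all $t$. Both this bound and $\Delta$ tend to infinity as $s_0\to0$. □

The original algorithm has no such guarantee in the plane.

**Proposition 3.** *Let $d=2$, with three equally likely means $(-1,0)$, $(0,0)$, $(1,0)$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. For every $p\in(0,1)$ there is $\theta_p>0$ with the following property. If $\sigma_1$ is small enough and $2\sigma_2^2\ge1/\theta_p$, then the infinite-sample AGK iterates from $W_0=I$ satisfy $\varsigma(W_t)^2\ge1/(2\theta_p\sigma_1^2)$ for all $t$.*

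**Proof.** By symmetry the iterates are diagonal. Put $N=D_2/(\sqrt2\sigma_2)$ and $\theta=W_{22}/(2\sigma_2^2W_{11})$, so that $\varsigma(W)^2\ge1/(2\theta\sigma_1^2)$. The selected event is $\mathcal E=\{\theta D_1^2+N^2\le r\}$, and
$$\theta^+=A_2/A_1,\qquad A_1=E[D_1^2;\mathcal E],\qquad A_2=E[N^2;\mathcal E].$$
This event minimizes $\theta A_1+A_2$ among events of probability $p$. Comparing the minimizers at two values of $\theta$ shows that $A_1$ is nonincreasing and $A_2$ is nondecreasing. So $\theta^+$ is nondecreasing in $\theta$, and it suffices to find $\theta_p$ with $\theta_p^+<\theta_p$. By continuity we may do this at $\sigma_1=0$, where $|D_1|=0,1,2$ with probabilities $3/9,4/9,2/9$.

If $p<7/9$, choose $r$ with $3P(N^2\le r)+4P(N^2\le r/4)=9p$, and put $\theta_p=3r/4$. Let $P_0=P(N^2\le r/4)$. Since $E[N^2\mid N^2\le z]\le z/3$ and $P(N^2\le r)\le2P_0$,
$$9A_2\le\tfrac73rP_0<3rP_0=9\theta_pA_1.$$
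If $p\ge7/9$, then $A_2\le1$ and $A_1\ge4/9$, so $\theta_p=3$ works. □

## 5. The threshold for finite samples

Throughout this section $K$ is fixed, $d\to\infty$, $p\le1/3$, and
$$\frac{\log n}{d}\to\nu,\qquad \frac{\log(1/p)}{d}\to\alpha,\qquad 0\le\alpha<2\nu<\infty.\tag{5.1}$$
The inequality $\alpha<2\nu$ says that $m$ grows exponentially. Define $\gamma\in(0,1]$ by $\Lambda(\gamma)=\alpha$. Then $\alpha>\alpha_K$ if and only if $\gamma<\beta_K$.

**Theorem 2.** *Consider the AGK algorithm (3.1) under (5.1).*

*(a) Suppose that $\alpha>\alpha_K$ and $\nu>\min(\alpha,\tfrac12\log2)$. Fix $\Delta\ge0$ and $\varepsilon>0$, and define $\varsigma_*$ by (4.1). With probability tending to one, uniformly over all mixtures with at most $K$ components and separation at least $\Delta$, the algorithm stops from every start at a matrix $W$ with*
$$\varsigma(W)\le\varsigma_*+\varepsilon.$$

*(b) Suppose that $\alpha<\alpha_K$. For every $L$ there are mixtures with at most $K$ components and separation at least $L$ such that, with probability tending to one, all iterates from $W_0=I$ satisfy $\varsigma(W_t)\ge L$.*

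**Corollary 1.** *Let $K\ge6$. If $\nu>\alpha_K/2$, then conclusion (a) holds for every $\alpha\in(\alpha_K,2\nu)$. If $\nu\le\alpha_K/2$, then conclusion (b) holds for every tuning that satisfies (5.1).*

The corollary follows because $\alpha_K>\log2$ for $K\ge6$. The proof of the theorem uses two lemmas.

### 5.1. Truncation acts as a Gaussian weight

Let $Y=\sum c_l(N_l^2-1)$, with independent standard normal $N_l$, have standard deviation $\sigma$. Then
$$P(-10\sigma\le Y\le0)\ge1/150.\tag{5.2}$$
Indeed $EY^4\le15\sigma^4$, so $E|Y|\ge\sigma/\sqrt{15}$ by Hölder's inequality. The Cauchy–Schwarz inequality then gives $P(Y\le0)\ge1/60$, and Chebyshev's inequality gives (5.2).

Consider an ellipsoid $\mathcal E=\{x'W^{-1}x\le r_0\}$ with $P(D\in\mathcal E)<1/(150K)$. Let $\lambda_l$ be the eigenvalues of $W^{-1}S$. By (5.2) applied on $\{\delta=0\}$, we have $r_0<\sum\lambda_l$. So there is a unique $a>0$ with $r_0=\sum\lambda_l/(1+a\lambda_l)$. We call $M=W/a$ the *scale matrix* of $\mathcal E$.

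*Scale coordinates* are coordinates in which $M=I$ and $S=\operatorname{diag}(s_1,\dots,s_d)$. In them,
$$\mathcal E=\{|x|^2\le r\},\qquad r=\operatorname{tr}V\le d.$$
Put $\gamma_l=1/(1+s_l)$, $V_l=1-\gamma_l$ and $\sigma^2=2\operatorname{tr}V^2$. The next lemma is a conditional limit theorem in the tradition of Diaconis and Freedman (1988). We need it uniformly over ellipsoids and mixtures.

**Lemma 2.** *In scale coordinates, uniformly for fixed $K$:*

*(i) $-\log P(D\in\mathcal E)=\sum_l\Lambda(\gamma_l)+O(\sqrt d)$;*

*(ii) $\|E[DD'\mid D\in\mathcal E]-T(M)\|\to0$ as $\sigma\to\infty$.*

**Proof.** Let $k(y)=e^{y/2}1\{y\le0\}$. Conditioning on $\mathcal E$ is the same as weighting the law in Lemma 1 further by $k(|D|^2-r)$. Up to a factor in $[1/K,1]$,
$$P(D\in\mathcal E)=e^{-\sum\Lambda(\gamma_l)}\,E_Mk(|D|^2-r).\tag{5.3}$$
By (5.2), the last expectation lies between $e^{-5\sigma}/(150K)$ and 1. Since $\sigma^2\le2d$, this proves (i).

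For (ii), let $\xi\sim N(\zeta,V)$ and $Y=|\xi|^2-\operatorname{tr}V$. Let $\psi$ be either $1$ or $(v'\xi)^2$, with $|v|=1$. The characteristic function $\chi$ of $Y$ satisfies
$$|\chi(t)|\le\prod_l(1+4t^2V_l^2)^{-1/4}\le(1+4t^2)^{-\sigma^2/8}.$$
Hence $|\chi(z/\sigma)|\le(1+z^2/2)^{-1}$ when $\sigma^2\ge8$. If $\zeta$ stays bounded, then $\chi(z/\sigma)\to e^{-z^2/2}$ by the central limit theorem, because $V_l\le1$. Moreover,
$$E[(v'\xi)^2e^{itY}]=\chi(t)\big\{v'V(I-2itV)^{-1}v+(v'(I-2itV)^{-1}\zeta)^2\big\}.$$
The factor in braces has modulus at most $1+|\zeta|^2$. It differs from its value at zero by at most $C|t|(1+|\zeta|^2)$.

Let $f_\psi$ be the density of the measure $E[\psi;Y\in\cdot\,]$, and let $\phi$ be the standard normal density. Fourier inversion gives $\sigma f_\psi\le C(1+|\zeta|^2)$. For bounded $\zeta$, dominated convergence gives
$$\sup_y|\sigma f_\psi(y)-\phi(y/\sigma)E\psi|\to0.\tag{5.4}$$
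Consequently $\sigma E[\psi k(Y)]=2\phi(0)E\psi+o(1)$ for bounded $\zeta$, and this quantity is always $O(1+|\zeta|^2)$.

Apply this to each component in Lemma 1. The component with mean $\zeta$ has weight at most $Ke^{-|\zeta|^2/2}$, so components with large $|\zeta|$ are uniformly negligible. Summing over the components and dividing the result for $(v'\xi)^2$ by the result for $1$ proves (ii). □

### 5.2. Close pairs in the sample

The number of selected pairs may be much smaller than $n$. The main concern is then that a few observations could belong to a large share of them. The conditions of the next lemma exclude this.

Given a family $\mathcal W$ of positive definite matrices, call an ellipsoid $\{x'W^{-1}x\le r\}$ *admissible* if $W\in\mathcal W$ and it contains $D$ with probability at most $2p$.

**Lemma 3.** *Suppose that there are $\epsilon>0$ and sets $H\subset\mathbb R^d$ such that $nP(X\notin H)\to0$ and, for all large $d$ and all admissible $\mathcal E$,*
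$$P(X-\tilde X\in\mathcal E,\ X\notin H)\le pe^{-\epsilon d},\qquad \sup_{x\in H}P(x-X\in\mathcal E)\le\tau:=npe^{-\epsilon d}.$$
*Here $\tilde X$ is an independent copy of $X$. Then, for some $\epsilon'>0$, the following holds simultaneously for all $W\in\mathcal W$ with probability tending to one. The smallest ellipsoid $\mathcal E$ of shape $W$ that contains $m$ sample differences has $P(D\in\mathcal E)=p(1+o(1))$, and in coordinates where $\mathcal E=\{|x|^2\le r\}$,*
$$\|W^+-E[DD'\mid D\in\mathcal E]\|\le re^{-\epsilon'd}.\tag{5.5}$$

**Proof.** We may decrease $\epsilon$ so that $\tau\ge p$. Let $\mathcal C$ consist of the sets $\mathcal E\cap\{(v'x)^2\ge t\}$, where $\mathcal E$ is an admissible ellipsoid or its interior. Let $P_n$ be the empirical law of the $\binom n2$ differences. We claim that, for some $c>0$ and with probability tending to one,
$$\sup_{A\in\mathcal C}|P_n(A)-P(D\in A)|\le pe^{-cd}.\tag{5.6}$$
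By the conditions on $H$, it suffices to prove the corresponding bound for the kernels $h_A(x,y)=1\{x-y\in A;\ x,y\in H\}$.

*One kernel.* Suppose that the sample comes from a law $Q$ under which $Eh_A\le3p$ and $q(x):=Eh_A(x,X)\le2\tau$ for all $x$. The centered sum of $h_A$ over pairs equals
$$(n-1)\sum_a\{q(x_a)-Eq\}+\sum_{a<b}g(x_a,x_b),$$
where $g(x,y)=h_A(x,y)-q(x)-q(y)+Eq$.

We use the following consequence of the inequality of Giné et al. (2000). For a bounded symmetric $g$ with $Eg(x,X)=0$ for all $x$, and for $u\ge1$, with probability at least $1-Ce^{-u}$,
$$\Big|\sum_{a<b}g(x_a,x_b)\Big|\le C\Big\{un(Eg^2)^{1/2}+u^{3/2}\big(n\sup_xEg(x,X)^2\big)^{1/2}+u^2\sup|g|\Big\}.$$
Here $Eg^2\le3p$, $\sup_xEg(x,X)^2\le10\tau$ and $|g|\le2$. Apply Bernstein's inequality to the linear term. With probability at least $1-Ce^{-u}$, the whole centered sum is at most
$$Cu^2\big\{n\sqrt{n\tau p}+n\tau+n\sqrt p+\sqrt{n\tau}+1\big\}\le C'u^2m\,(e^{-\epsilon d/2}+m^{-1/2})$$
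in absolute value. With $u=d^4$, this is an exponentially small fraction of $m$.

*All kernels.* Draw an auxiliary sample of size $N=\lceil e^{C_0d}\rceil$, with $C_0$ large, and let $Q$ be its empirical law. Each set $x-A$ is defined by two quadratic inequalities, so these sets form a class of VC dimension $O(d^2)$. By the Vapnik–Chervonenkis inequality, with probability tending to one, the means of $h_A(x,\cdot)$ under $Q$ and under the mixture differ by at most $N^{-1/3}$, for all $x$ and $A$. The overall means of $h_A$ then differ by at most $2N^{-1/3}\le pe^{-\epsilon d}$.

By Sauer's lemma there are only $e^{O(d^3)}$ distinct kernels on the support of $Q$. A union bound proves the required estimate for $n$ independent draws from $Q$. With probability at least $1-n^2/N$ no auxiliary index is drawn twice, and conditionally on this the draws are a random sample from the mixture. This proves (5.6).

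By (5.6), the ellipsoid of shape $W$ with probability $2p$ contains more than $m$ differences, so $\mathcal E$ is admissible. We have $P_n(\operatorname{int}\mathcal E)<p\le P_n(\mathcal E)$, and the boundary has probability zero. Hence $P(D\in\mathcal E)=p(1+O(e^{-cd}))$ and $P_n(\partial\mathcal E)\le2pe^{-cd}$. Integrating (5.6) over $t\in[0,r]$, for each unit vector $v$, gives (5.5). □

### 5.3. Proof of Theorem 2(a)

Take any sequence of mixtures, and let $\mathcal W$ contain all positive definite matrices. By the inequality of Anderson (1955), no translate of a centered ellipsoid has larger probability under $Z$ than the ellipsoid itself. The density of $Z$ is at most $2^{d/2}$ times that of $G$. Thus, for admissible $\mathcal E$,
$$P(x-X\in\mathcal E)\le P(Z\in\mathcal E)\le\min\{1,\ 2^{d/2}\cdot2Kp\}.$$
Since $\nu>\min(\alpha,\frac12\log2)$, Lemma 3 applies with $H=\mathbb R^d$.

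By Proposition 2, it suffices to prove $\limsup\varsigma(W)\le\varsigma_*$ along any sequence of fixed points for which the conclusion of Lemma 3 holds. Use the scale coordinates of the selected ellipsoid. Then $W^+=W=cI$ for some $c$, and taking traces in (3.1) gives $cd\le r\le d$. By (5.5) and Lemma 2(i),
$$\|E[DD'\mid D\in\mathcal E]-cI\|\to0,\qquad \frac1d\sum_l\Lambda(\gamma_l)\to\Lambda(\gamma).\tag{5.7}$$

*Step 1: $\sigma\to\infty$.* By (5.7), some index $l$ has $V_l\ge(1-\gamma)/2$. Under the law in Lemma 1, consider the event
$$\delta=0,\qquad V_l/2\le D_l^2\le V_l,\qquad -10\sigma\le\sum_{j\ne l}(D_j^2-V_j)\le0.$$
Its probability is bounded below, by independence and (5.2). On it, $k(|D|^2-r)\ge e^{-1-5\sigma}$. Since $k\le1$,
$$E[D_l^2\mid D\in\mathcal E]\ge E_M[D_l^2\,k(|D|^2-r)]\ge c_1e^{-5\sigma}$$
for a constant $c_1>0$. If $\sigma$ were bounded along a subsequence, then $c$ would be bounded away from zero along it. But $\sigma^2\ge2r^2/d\ge2c^2d$, a contradiction.

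*Step 2: $c\to1-\gamma$.* Lemma 2(ii) now applies. The diagonal entries of (2.4) give, uniformly in $l$,
$$\gamma_l(1-B_{ll})=1-c+o(1).\tag{5.8}$$
Pass to a subsequence along which $1-c\to\bar\gamma\in[0,1]$. If $\bar\gamma=0$, then $\max_l\gamma_l\to0$, because $1-B_{ll}\ge\beta_K$. This contradicts (5.7). So $\bar\gamma>0$, and the $\gamma_l$ are bounded away from zero. Since $\operatorname{tr}B\le2K$, all but $o(d)$ of them equal $\bar\gamma+o(1)$. By (5.7), $\Lambda(\bar\gamma)=\Lambda(\gamma)$, and so $\bar\gamma=\gamma$.

*Step 3: the elongation.* Equation (5.8) now reads
$$s_l=(1-\gamma-B_{ll})/\gamma+o(1).\tag{5.9}$$
Since $B_{ll}\le1-\beta_K$, we get $s_l/(1+s_l)\ge1-\gamma/\beta_K-o(1)$ for every $l$. Hence, for large $d$ and $i\ne j$,
$$|u_i-u_j|^2\ge(1-\gamma/\beta_K)\Delta^2/4.$$
By (2.5), $0\le B_{ll}\le b$. Therefore (5.9) gives
$$\varsigma(W)^2=\frac{\max_ls_l}{\min_ls_l}\le\frac{1-\gamma}{1-\gamma-b}+o(1).\qquad\square$$

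### 5.4. Proof of Theorem 2(b)

First let $\alpha>0$, so that $\beta_K<\gamma<1$. Use the mixture (4.2), with $s_0\le s$. We construct a set of metrics that the sample iteration cannot leave.

Represent a positive definite matrix $W$ by the triple $(\ell,g,R)$ for which
$$x'W^{-1}x=x_1^2/\ell+(x_\perp-gx_1)'R^{-1}(x_\perp-gx_1).$$
Thus $\ell=W_{11}$, $g$ is the vector of regression coefficients on the first coordinate, and $R$ is the residual covariance matrix. For small $\eta>0$, let $\mathcal W$ be defined by
$$|g|\le\eta,\qquad \frac{\lambda_{\max}(R)}{\lambda_{\min}(R)}\le1+\eta,\qquad 1\le\frac{\ell}{\|R\|}\le\frac{2F(0)}{1-\gamma}.\tag{5.10}$$
This set contains $I$ and is closed under positive scalar multiples. Its members have condition number at most $C$. Here and below, constants do not depend on $d$, $\eta$ or $s_0$.

*Step 1: the scale.* Let $M=(\ell,g,R)$ be the scale matrix of an ellipsoid with shape in $\mathcal W$ and probability in $[p/2,2p]$. By interlacing, all but the two extreme eigenvalues of $M^{-1}S$ lie between $s/\lambda_{\max}(R)$ and $s/\lambda_{\min}(R)$. The largest is at most $C/\lambda_{\min}(R)$.

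The function $z\mapsto\Lambda(1/(1+z))$ is strictly increasing and equals $\alpha$ at $z=s$. So Lemma 2(i) gives first $\lambda_{\max}(R)\ge1-o(1)$, and then $\lambda_{\min}(R)\le1+o(1)$. For large $d$ it follows that
$$\|R-I\|\le2\eta,\qquad r=(1-\gamma+O(\eta))d,\qquad \sigma^2\ge d/C.\tag{5.11}$$

*Step 2: Lemma 3 applies.* By (5.10) and (5.11), every admissible ellipsoid lies in the cylinder
$$\mathcal E_*=\{|x_\perp|^2\le(1-\gamma+C\eta)d\}.$$
Since $|D_\perp|^2/s$ is $\chi^2_{d-1}$, Chernoff's bound gives $p_*:=P(D\in\mathcal E_*)\le e^{-(\alpha-C'\eta)d}$.

Put $q(x)=P(x-X\in\mathcal E_*)$ and $H=\{q\le\tau\}$. The normal vectors $X_\perp$ and $D_\perp=X_\perp-\tilde X_\perp$ have correlation $1/\sqrt2$ in each coordinate. For such vectors, the hypercontractive inequality of Nelson (1973) states that conditional expectation given $X_\perp$ maps $L^{1+\rho}$ functions of $D_\perp$ contractively into $L^{1+2\rho}$, for $\rho>0$. Hence
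$$E[q(X);X\notin H]\le\tau^{-2\rho}Eq(X)^{1+2\rho}\le\tau^{-2\rho}p_*^{(1+2\rho)/(1+\rho)}.$$
After division by $p$, the right-hand side has exponential rate at most
$$-\rho\{2\nu-2\alpha+\alpha/(1+\rho)\}+2\rho\epsilon+2C'\eta.$$
The expression in braces tends to $2\nu-\alpha>0$ as $\rho\to0$. Fix $\rho$ so that it is positive, and then take $\epsilon$ and $\eta$ small. For large $d$ we obtain $E[q(X);X\notin H]\le pe^{-2\epsilon d}$. Since $q>\tau$ outside $H$, this also gives $nP(X\notin H)\le e^{-\epsilon d}$. All the conditions of Lemma 3 hold.

Lemmas 2(ii) and 3 now show that, with probability tending to one,
$$\sup_{W\in\mathcal W}\|W^+-T(M)\|=o(1),\tag{5.12}$$
where $M$ is the scale matrix of the selected ellipsoid. This holds in the original coordinates too, because $\|M\|$ and $\|M^{-1}\|$ are bounded.

*Step 3: invariance.* Let $M=(\ell,g,R)$ satisfy (5.10) and $\|R-I\|\le2\eta$. First evaluate $T(M)$ with $s_0$ replaced by 0. Completing the square in $D_\perp$ shows that its triple is
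$$\ell^+=F\big(1/\ell+g'(R+sI)^{-1}g\big),\qquad g^+=s(R+sI)^{-1}g,\qquad R^+=sR(R+sI)^{-1}.$$
Put $\kappa=s/(s+1/2)<1$. For $\eta\le1/4$,
$$|g^+|\le\kappa\eta,\qquad \lambda_{\max}(R^+)/\lambda_{\min}(R^+)\le1+\kappa\eta.$$
Also $\ell\ge1-2\eta$ and $\|R^+\|=1-\gamma+O(\eta)$. Therefore
$$\frac{F(1)}{1-\gamma}-O(\eta)\le\frac{\ell^+}{\|R^+\|}\le\frac{F(0)}{1-\gamma}+O(\eta).$$
By (4.3), for a small fixed $\eta$ the matrix $T(M)$ satisfies every inequality in (5.10) with a margin that does not depend on $d$.

Restoring $s_0$ changes $T(M)$ by $O(s_0)$ in operator norm, by (2.4). The triple is a Lipschitz function of the matrix as long as the spectrum stays in a fixed compact subset of $(0,\infty)$. So, for each sufficiently small $s_0$ and all large $d$, (5.12) implies that $W^+\in\mathcal W$ whenever $W\in\mathcal W$.

All iterates from $I$ therefore stay in $\mathcal W$, and $\varsigma(W_t)^2\ge s/(Cs_0)$. Taking $s_0$ small makes both the elongation and the separation at least $L$.

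*The case $\alpha=0$.* Take two equally likely means $\pm(1,0)$ and $S=\operatorname{diag}(s_0,I)$ with $s_0\le1$. Then $EDD'=\operatorname{diag}(2+s_0,I)$. Let $\mathcal W$ consist of the matrices with condition number at most 4. Lemma 3 applies with $H=\mathbb R^d$, since $np$ grows exponentially. We show that
$$\|E[DD'\mid D\in\mathcal E]-EDD'\|\to0\tag{5.13}$$
uniformly over ellipsoids with shape in $\mathcal W$ and probability in $[p/2,2p]$.

Make a linear change of coordinates, bounded together with its inverse, so that $\mathcal E=\{|x|^2\le r\}$ and $S\preceq I$. Then $\delta$ is bounded and $d-1$ eigenvalues of $S$ are bounded below. Also $r=O(d)$, by Markov's inequality and $2p\le2/3$.

If $r\ge\operatorname{tr}S$, put $a=0$. Otherwise choose $a>0$ with $r=\operatorname{tr}S(I+aS)^{-1}$. In the second case (5.3) gives $P(D\in\mathcal E)\le\exp\{-\sum\Lambda(1/(1+as_l))\}$, where the $s_l$ are the eigenvalues of $S$. Since $\alpha=0$, this forces $a\to0$.

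Put $V=S(I+aS)^{-1}$, so that $\sigma^2=2\operatorname{tr}V^2\to\infty$. Conditioning on $\mathcal E$ is weighting by $e^{-a|D|^2/2}$ and then by $k_a(|D|^2-\operatorname{tr}V)$, where $k_a(y)=e^{ay/2}1\{y\le r-\operatorname{tr}V\}$. For each normal component, (5.4) gives
$$\int k_af_\psi=(E\psi+o(1))\int k_a(y)\phi(y/\sigma)\,dy/\sigma.$$
To see this when $a\sigma\ge1$, note that the error is $o(1/(a\sigma))$ and the last integral is at least $1/(Ca\sigma)$. When $a\sigma<1$, the last integral is bounded below, and the error is $o(1)$ by Scheffé's lemma and $k_a\le1$.

The last integral is the same for all components, so it cancels on normalization. Since $a\to0$, (5.13) follows. With (5.5), it shows that the iterates stay in $\mathcal W$. Hence $\varsigma(W_t)^2\ge1/(4s_0)$, and we take $s_0$ small. □

## 6. Discussion

In the regime (5.1), the AGK algorithm does break the circularity between the metric and the clusters when $p$ is below the threshold and the sample is large enough. Neither the starting metric nor the original elongation then matters, and no lower bound on the mixing proportions is needed. For well separated mixtures, *K*-means is handed nearly ball-shaped clusters.

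The cost depends strongly on $K$. For two clusters the critical proportion is about $1.137^{-d}$ on the exponential scale, which decays slowly. For $K\ge6$ the critical sample size is $c_K^d$, where $c_K^2\sim K/\sqrt{e\log K}$. Proposition 3 shows that some restriction on the dimension is necessary for the original algorithm. Theorem 1 shows that Gaussian weights remove this restriction for infinite samples, which is a reason to prefer them in low dimension.

Our results concern the estimated metric. They do not address the local minima of *K*-means itself, and they give no bound on the number of AGK steps. The failure results are worst-case statements for the Euclidean start, and Theorem 2 does not cover a subexponential number of pairs. For $K\le5$ we have found the critical proportion, but we have only placed the critical exponent of the sample size between $\alpha_K/2$ and $\alpha_K$. Closing this gap and treating unequal covariance matrices are natural next problems.
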